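# Accelerating the cubic Newton method beyond the scalar Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex function with $L_3$-Lipschitz Hessian and a minimizer at distance $R$, the accelerated cubic Newton method has error $O(L_3R^3/k^3)$. Its optimal successors have error $O(L_3R^3/k^{7/2})$. We show that $L_3$ can be replaced by a quantity that decreases with $k$. Let $M$ be any operator with $\nabla^2f(x)-\nabla^2f(y)\preceq\|x-y\|M$ for all $x,y$. We give a deterministic method that does not know $M$ and has error $O(\bar\mu_kR^3/k^{7/2})$ after $k$ oracle calls, where $\bar\mu_k$ is the mean of the $k$ largest eigenvalues of $M$. This contains the optimal classical bound and gives the dimension-free rate $O(\operatorname{tr}M\cdot R^3/k^{9/2})$. If the accuracy and a bound on the distance are given, the large eigenvalues cost only the sum of their logarithms. The rates are optimal for Schatten classes and for power decay of the spectrum, even among randomized methods that know $M$.

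**Keywords:** convex optimization, Newton's method, cubic regularization, estimate functions, space dilation, oracle complexity.

## 1 Introduction

**Motivation.** Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is convex, has a minimizer $x^*$, and has a Lipschitz-continuous Hessian. Let $L_3$ be the least Lipschitz constant. Building on the cubic regularization of Nesterov and Polyak [17], Nesterov [16, Theorem 2] constructed a method with
$$f(x_k)-f(x^*)\le\frac{14L_3\|x_0-x^*\|^3}{k(k+1)(k+2)}.$$
Monteiro and Svaiter [15] raised the exponent to $7/2$ at the price of a line search. The methods of [4, 10] reach the error
$$O\big(L_3\|x_0-x^*\|^3/k^{7/2}\big)\tag{1.2}$$
after $k$ oracle calls. In high dimension, no better estimate can be written in terms of $L_3$ and $\|x_0-x^*\|$ alone [2]; see [7] for randomized methods. Recent work has simplified the iteration [6], saved Hessian evaluations [22], or changed the way the distance is measured. In particular, on an $\ell_1$-ball of radius $R$, Loginov et al. [13] obtain the error $L_3R^3/k^5$ up to logarithmic factors.

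These error bounds are proportional to $L_3$. They charge as much for one direction in which the Hessian varies rapidly as for $n$ such directions. By contrast, the conjugate gradient method is known to be insensitive to a few large eigenvalues of a quadratic function [3]. We prove a statement of this kind for the *variation* of the Hessian.

Call an operator $M\succeq0$ *admissible* for $f$ if
$$-\|x-y\|\,M\ \preceq\ \nabla^2f(x)-\nabla^2f(y)\ \preceq\ \|x-y\|\,M,\qquad x,y\in\mathbb R^n.\tag{1.3}$$
This is a second-order counterpart of the smoothness matrices used for gradient methods, for example in [19]. It does not restrict the problem class, since $M=L_3I$ is always admissible. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $M$.

Our first method has the same input as that of [16], namely $x_0$ and $L_3$. After $k$ oracle calls it guarantees
$$f(\hat x_k)-f(x^*)\ \le\ C\,\frac{\mu_1+\dots+\mu_k}{k}\cdot\frac{\|x_0-x^*\|^3}{k^{7/2}}\tag{1.4}$$
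for all admissible $M$ simultaneously, with an absolute constant $C$. For $M=L_3I$ this is (1.2). For empirical risks with bounded data it gives the rate $O(1/k^{9/2})$, independently of the dimension and the sample size. The gain combines with that of [13]: the same run has error $O(\operatorname{tr}M\cdot\|x_0-x^*\|_1^3/k^6)$.

Our second method takes an accuracy $\epsilon$ and a bound $R\ge\|x_0-x^*\|$, and needs no smoothness constant. It finds an $\epsilon$-solution in
$$O\Big(1+\inf_{\lambda>0}\Big[\sum_{i:\ \mu_i>\lambda}\ln\frac{\mu_i}{\lambda}+\Big(\frac{\lambda R^3}{\epsilon}\Big)^{2/7}\Big]\Big)\tag{1.5}$$
calls. The complexity corresponding to (1.2) is the case $M=L_3I$, $\lambda=L_3$.

Several ingredients come from earlier work. Each iteration either decreases the objective or produces a cut, as in the schemes of [13, 14, 18]. Among these, [18] also uses a determinant potential, to obtain dimension-dependent bounds for gradient methods. Acceleration with steps confined to a ball was studied in [5], and replacing a line search by multiplicative updates comes from [4]. Space dilation is due to Shor [20], and a matrix is learned from rejected steps in [9]. What we add is a dilation rule whose total cost is controlled by the spectrum of the unknown $M$, together with estimate functions that pay for a change of metric only through its log-determinant.

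**Contents.** Section 2 gives examples of admissible operators and introduces the quantities that appear in our bounds. In Section 3 we define a cubic Newton step that corrects its own metric. Section 4 is devoted to the estimate functions. In Section 5 we assemble the accelerated scheme and prove (1.5). In Section 6 we remove the need for $R$ and $\epsilon$ and prove (1.4). Section 7 contains the lower bound, and Section 8 discusses the limits of the results.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$-norm, $e_i$ for the coordinate vectors, and $t_+=\max\{t,0\}$. For $B\succ0$ and a symmetric operator $\Delta$, put
$$\|h\|_B=\langle Bh,h\rangle^{1/2},\qquad\|g\|_B^*=\langle g,B^{-1}g\rangle^{1/2},\qquad\|\Delta\|_B=\max_{\|h\|_B\le1}|\langle\Delta h,h\rangle|.$$
We set $\mu_i=0$ for $i>n$. The Schatten norm $\|M\|_q$ is the $\ell_q$-norm of the eigenvalues. One oracle call returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. The constants $C$, $c$, and those hidden in $O(\cdot)$ are absolute.

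## 2 Admissible operators

Condition (1.3) places no bound on the Hessian itself, since adding a quadratic function to $f$ does not affect it. Every admissible operator has $\mu_1\ge L_3$, but its other eigenvalues can be much smaller.

**Example 1.** Let
$$f(x)=f_0(x)+\frac1N\sum_{i=1}^N\varphi_i(\langle a_i,x\rangle),$$
where $f_0$ is a convex quadratic function, $\|a_i\|\le1$, and each $\varphi_i$ is convex with 1-Lipschitz second derivative. Then $|\varphi_i''(\langle a_i,x\rangle)-\varphi_i''(\langle a_i,y\rangle)|\le\|x-y\|$. Hence $M=\frac1N\sum_ia_ia_i^T$ is admissible, and $\operatorname{tr}M\le1$. The constant $L_3$ can still be of order one.

**Example 2.** Let $V$ be a subspace of codimension $r$. Suppose that for some $\ell\in(0,L_3]$,
$$|\langle(\nabla^2f(x)-\nabla^2f(y))h,h\rangle|\le\ell\,\|x-y\|\,\|h\|^2,\qquad x,y\in\mathbb R^n,\ h\in V.$$
For $h=h_1+h_2$ with $h_1\in V$ and $h_2\perp V$, the left-hand side is at most $\|x-y\|$ times
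$$\ell\|h_1\|^2+2L_3\|h_1\|\|h_2\|+L_3\|h_2\|^2\ \le\ 2\ell\|h_1\|^2+\frac{2L_3^2}{\ell}\|h_2\|^2 .$$
So the operator equal to $2\ell$ on $V$ and to $2L_3^2/\ell$ on $V^\perp$ is admissible.

For $\lambda>0$ and an integer $m\ge1$, define
$$D_M(\lambda)=\sum_{i:\ \mu_i>\lambda}\ln\frac{\mu_i}{\lambda},\qquad\bar\mu_m=\frac1m\sum_{i=1}^m\mu_i .$$
We measure distances in the norm
$$\|x\|_{[m]}=\frac1m\max\big\{\langle\theta,x\rangle:\ \|\theta\|_\infty\le1,\ \|\theta\|^2\le m\big\},\tag{2.1}$$
a rescaled $K$-functional of the pair $(\ell_1,\ell_2)$. Note that $\|x\|_{[1]}=\|x\|$.

**Lemma 1**

(a) *For $1\le p\le2$ and $1\le q\le\infty$, we have $\|x\|_{[m]}\le m^{-1/p}\|x\|_p$ and $\bar\mu_m\le m^{-1/q}\|M\|_q$.*

(b) *Each of the sequences $a_m=\|x\|_{[m]}$ and $a_m=\bar\mu_m$ satisfies $a_m\le\max\{1,k/m\}\,a_k$ for all $k,m\ge1$.*

(c) *If $\lambda\ge\bar\mu_m$, then $D_M(\lambda)\le m$.*

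**Proof:**
Let $p'\ge2$ be the exponent conjugate to $p$. A vector $\theta$ feasible in (2.1) has $\|\theta\|_{p'}\le m^{1/p'}$. Both parts of (a) now follow from Hölder's inequality.

For both sequences, $ma_m$ is nondecreasing and $a_m$ is nonincreasing. For the norm, the latter holds because $\frac mk\theta$ is feasible for $m$ whenever $\theta$ is feasible for $k\ge m$. This gives (b).

In (c), only indices $i\le m$ contribute to $D_M(\lambda)$, and each contributes at most $\mu_i/\lambda$. □

## 3 Cubic Newton step in a variable metric

In this section we work with the threshold $\lambda=1$. The general case will follow by scaling.

Our methods keep an operator $B$, initially equal to $I$, and change it only in the following way. Let $\Delta$ be symmetric with $\|\Delta\|_B>2$. Let $w$ be a unit eigenvector of $B^{-1/2}\Delta B^{-1/2}$ for an eigenvalue of largest modulus. The *dilation of $B$ by $\Delta$* is
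$$B_+=B^{1/2}(I+ww^T)B^{1/2}.\tag{3.1}$$
Clearly $B\preceq B_+\preceq2B$ and $\det B_+=2\det B$. In particular, we always have $B\succeq I$.

**Lemma 2** *A sequence of dilations that starts from $B=I$ and uses only operators with $-M\preceq\Delta\preceq M$ has length at most $8D_M(1)$.*

**Proof:**
Let $N$ be the positive part of $M-I$, and define
$$\Phi(B)=\ln\det(B+N)-\ln\det B\ \ge\ 0.$$
Then $\Phi(I)=D_M(1)$. We show that each dilation decreases $\Phi$ by at least $\frac18$.

Put $\nu=\|\Delta\|_B>2$, $\tilde\Delta=B^{-1/2}\Delta B^{-1/2}$ and $\tilde N=B^{-1/2}NB^{-1/2}$. Changing the sign of $\Delta$ if necessary, assume that $\tilde\Delta w=\nu w$. All other eigenvalues of $\tilde\Delta$ are at least $-\nu$, so $\tilde\Delta\succeq\nu(2ww^T-I)$. Since $\Delta\preceq M\preceq I+N\preceq B+N$, we get
$$\tilde N\ \succeq\ \tilde\Delta-I\ \succeq\ 2\nu ww^T-(\nu+1)I.$$
As $\tilde N\succeq0$, it follows that
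$$I+\tilde N\ \succeq\ I+\frac{\tilde N}{\nu+1}\ \succeq\ \frac{2\nu}{\nu+1}ww^T\ \succeq\ \frac43ww^T .$$
Hence $\langle(I+\tilde N)^{-1}w,w\rangle\le\frac34$, and
$$\Phi(B_+)-\Phi(B)=\ln\big(1+\langle(I+\tilde N)^{-1}w,w\rangle\big)-\ln2\le\ln\tfrac78<-\tfrac18 .$$
□

Now fix a point $y$ and a radius $\rho>0$. The *trial step* is
$$h=\arg\min_{\|h\|_B\le\rho}\Big[\langle\nabla f(y),h\rangle+\tfrac12\langle\nabla^2f(y)h,h\rangle+\tfrac13\|h\|_B^3\Big].\tag{3.2}$$
For a subinterval $J=[a,b]$ of $[0,1]$, define the residual
$$\omega(J)=\frac{\nabla f(y+bh)-\nabla f(y+ah)}{b-a}-\nabla^2f(y)h .$$
If the residual on $[0,1]$ is large, we search the segment for two Hessians responsible for it.

> **Procedure Step$(y,\rho)$** (3.3)
>
> **0.** Call the oracle at $y$.
>
> **1.** Compute $h$ by (3.2) and call the oracle at $T=y+h$. If $\|\omega([0,1])\|_B^*\le5\rho^2$, return $T$. Otherwise the trial is *rejected*.
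>
> **2.** *Search.* Set $J_0=[0,1]$. For $j=1,2,\dots$, let $a$ be the left end and $t$ the midpoint of $J_{j-1}$. Call the oracle at $y+th$ and form
> $$\Delta=\frac{\nabla^2f(y+th)-\nabla^2f(y+ah)}{2^{-j}\|h\|}.$$
> If $\|\Delta\|_B>2^{1+j/2}$, go to 3. Otherwise let $J_j$ be a half of $J_{j-1}$ with the larger value of $\|\omega(\cdot)\|_B^*$.
>
> **3.** While $\|\Delta\|_B>2$, dilate $B$ by $\Delta$. Then go to 1.

A rejected trial has $h\ne0$, so $\Delta$ is well defined. By (1.3), we have $-M\preceq\Delta\preceq M$ for every admissible $M$. Thus Lemma 2 applies to all dilations made by the procedure. The next lemma charges the oracle calls of the search to these dilations.

**Lemma 3** *The search terminates. If it stops at index $j$, then at least $(j+1)/2$ dilations follow. Thus a rejected trial together with its search costs at most two oracle calls per dilation.*

**Proof:**
The residual of an interval is the mean of the residuals of its halves. Therefore
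$$\|\omega(J_j)\|_B^*\ge\|\omega(J_0)\|_B^*>5\rho^2.$$
Suppose the search never stops. Then the intervals shrink to a point $\tau$. At index $j$, the left end either stays in place or moves to the midpoint. Hence
$$\|\nabla^2f(y+\tau h)-\nabla^2f(y)\|_B\le\sum_{j\ge1}2^{1+j/2}\,2^{-j}\|h\|<5\rho,$$
where we used $\|h\|\le\|h\|_B\le\rho$. By continuity of the Hessian, $\omega(J_j)\to(\nabla^2f(y+\tau h)-\nabla^2f(y))h$. This limit has dual norm at most $5\rho^2$, a contradiction.

One dilation reduces $\|\Delta\|_B$ by a factor of at most two. So the number $d$ of dilations satisfies $2^{1+j/2-d}<2$, that is, $2d\ge j+1$. The trial and the search use $j+1$ calls. □

The following inequality takes the place of Lemma 6 in [16].

**Lemma 4** *Let $T$ be returned by (3.3), and let $B$ be the operator at that moment. Then $\|T-y\|\le\rho$ and*
$$\langle\nabla f(T),y-T\rangle\ \ge\ \rho\,\|\nabla f(T)\|_B^*-11\rho^3.\tag{3.4}$$

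**Proof:**
Put $r=\|h\|_B$, so that $\|h\|\le r\le\rho$. The optimality conditions for (3.2) give a multiplier $\nu\ge0$ with $\nu(\rho-r)=0$ and
$$\nabla f(T)=\omega([0,1])-(\nu+r)Bh.$$
Consequently,
$$\langle\nabla f(T),-h\rangle\ge(\nu+r)r^2-5\rho^3,\qquad\rho\|\nabla f(T)\|_B^*\le(\nu+r)r\rho+5\rho^3 .$$
It remains to note that $(\nu+r)r(\rho-r)=r^2(\rho-r)\le\rho^3$. □

## 4 Estimate functions

Inequality (3.4) holds in the metric $B$, and $\|x_0-x^*\|_B$ may grow exponentially with the number of dilations. For this reason we do not build the estimate functions from a power of the norm. Instead, they depend on a center $v\in\mathbb R^n$ and a symmetric shape operator $S\succ0$. The construction is related to the method of inscribed ellipsoids [21] and to Lewis' change of density [12].

For $b\in\mathbb R$ and $s\ge0$, define
$$\phi(b,s)=\max_{0\le\tau\le1}\big[\tau b+\tau(1-\tau)s\big].\tag{4.1}$$
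This function is convex, nondecreasing in $s$, and satisfies
$$0\le\phi(b,s)\le(b+s)_+ .\tag{4.2}$$
For $s>0$ the maximizer $\tau$ is unique, and $\nabla\phi=(\tau,\tau(1-\tau))$. If $0<\tau<1$, then $b=(2\tau-1)s$.

The initial estimate function is
$$\psi_0(v,S)=\sum_{i=1}^n\big[\phi(2v_i,2\|Se_i\|)+\phi(-2v_i,2\|Se_i\|)\big]-\ln\det S-n .$$
Substituting $\tau=\frac{1+\theta}2$ in (4.1), we can write it as
$$\psi_0(v,S)=\max_{\|\theta\|_\infty\le1}\ \sum_{i=1}^n\big[2\theta_iv_i+(1-\theta_i^2)\|Se_i\|-1\big]-\ln\det S.\tag{4.3}$$

**Lemma 5** *The function $\psi_0$ is nonnegative and has compact level sets. For every integer $m\ge1$,*
$$\psi_0(v,S)\ge m\|v\|_{[m]}-\frac m3,\tag{4.4}$$
$$\psi_0(z,S)\le2m-\ln\det S\qquad\text{if }\ \|z\|_{[m]}\le1,\ S\preceq I.\tag{4.5}$$

**Proof:**
The choice $\theta=0$ in (4.3) gives $\psi_0\ge\operatorname{tr}S-n-\ln\det S\ge0$.

Next, use Hadamard's inequality $\det S\le\prod_i\|Se_i\|$ and the bound $as-1-\ln s\ge\ln a$ for $a,s>0$. For $\|\theta\|_\infty<1$ they give
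$$\psi_0(v,S)\ge2\langle\theta,v\rangle+\sum_i\ln(1-\theta_i^2).$$
Apply this to $\theta/2$, where $\theta$ attains the maximum in (2.1). Since $\ln(1-t/4)\ge-t/3$ on $[0,1]$, we get (4.4). The two lower bounds imply compactness of the level sets.

If $S\preceq I$, then $\|Se_i\|\le1$, and the sum in (4.3) is at most $2\langle\theta,z\rangle-\|\theta\|^2$. For $\|\theta\|^2\le m$ this does not exceed $2m$. Otherwise $\sqrt m\,\theta/\|\theta\|$ is feasible in (2.1), so the expression is at most $2\sqrt m\|\theta\|-\|\theta\|^2\le m$. □

An *estimate function* $\psi$ is the sum of $\psi_0$ and finitely many terms $\phi(\langle a,v\rangle+b,\|Sa\|)$. It is convex and, by Lemma 5, attains its minimum $\psi^*\ge0$. Put
$$\eta=\tfrac1{144},$$
and call $(v,S)$ an *$\eta$-minimizer* if $\psi(v,S)\le\psi^*+\eta$. We now show that a cut at an $\eta$-minimizer raises the minimum by a constant, in any dimension.

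**Lemma 6** *Let $(v,S)$ be an $\eta$-minimizer of an estimate function $\psi$, and let $u\in\mathbb R^n$. Define*
$$\psi_+(v',S')=\psi(v',S')+\phi\big(\langle u,v'-v\rangle+1,\ \|S'u\|\big).\tag{4.6}$$
*Then $\psi_+^*\ge\psi^*+\eta$.*

**Proof:**
We claim that every $\eta$-minimizer $(v',S')$ of $\psi$ satisfies
$$|\langle u,v'-v\rangle|\le\tfrac12\|S'u\|.\tag{4.7}$$
This suffices. Indeed, at such a pair the choice $\tau=\frac12$ in (4.1) shows that the new term is at least $\frac12$. At all other pairs, $\psi_+\ge\psi>\psi^*+\eta$.

Up to an additive constant,
$$\psi(v,S)=\sum_i\phi(\langle a_i,v\rangle+b_i,\|Sa_i\|)-\ln\det S,\qquad a_i\ne0 .$$
Let $(\bar v,\bar S)$ be a minimizer, and make the bijective change of variables
$$d=\bar S^{-1}(v-\bar v),\qquad Q=(\bar S^{-1}S^2\bar S^{-1})^{1/2}.$$
We have $\|Sa\|=\|Q\bar Sa\|$ and $\det S=\det Q\det\bar S$. So both $\psi$ and (4.7) keep their form, with $a_i$ and $u$ replaced by $\bar Sa_i$ and $\bar Su$, and with new $b_i$. We may therefore assume that the minimizer is $(0,I)$.

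Put $s_i=\|a_i\|$. Let $\tau_i$ be the maximizer in (4.1) at $(b_i,s_i)$, and put $w_i=\tau_i(1-\tau_i)$. The optimality conditions are
$$\sum_i\tau_ia_i=0,\qquad\sum_i\frac{w_i}{s_i}a_ia_i^T=I.\tag{4.8}$$

Take an $\eta$-minimizer $(d,Q)$ and a vector $h$ with $\|h\|\le1$. Put $s_i'=\|Qa_i\|$ and $\xi_i=\langle a_i,h\rangle/s_i\in[-1,1]$. The number $\tau_i+w_i\xi_i$ lies in $[0,1]$, so we may substitute it in (4.1). Using $w_ib_i=w_i(2\tau_i-1)s_i$, we obtain
$$\begin{aligned}\phi(\langle a_i,d\rangle+b_i,s_i')-\phi(b_i,s_i)\ \ge\ &(\tau_i+w_i\xi_i)\langle a_i,d\rangle+w_i(s_i'-s_i)\\&+(1-2\tau_i)w_i\xi_i(s_i'-s_i)-w_i^2\xi_i^2s_i' .\end{aligned}$$
Let $F$ be the Frobenius norm of $Q-I$. We sum the four terms over $i$ with the help of (4.8).

- The first sum equals $\langle h,d\rangle$.
- The second is at least $\operatorname{tr}Q-n$, because $s_i'\ge\langle Qa_i,a_i\rangle/s_i$.
- The third has absolute value at most $\sum_i\frac{w_i}{s_i}|\langle a_i,h\rangle|\,\|(Q-I)a_i\|\le F\|h\|$, by the Cauchy–Schwarz inequality.
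- The fourth is at least $-\frac{1+F}4\|h\|^2$, because $w_i\le\frac14$ and $s_i'\le(1+F)s_i$.

Moreover, $t-1-\ln t\ge\frac{(t-1)^2}{2\max\{1,t\}}$ for $t>0$. Applied to the eigenvalues of $Q$, this gives $\operatorname{tr}Q-n-\ln\det Q\ge\frac{F^2}{2(1+F)}$. Altogether,
$$\eta\ \ge\ \psi(d,Q)-\psi^*\ \ge\ \frac{F^2}{2(1+F)}+\langle h,d\rangle-F\|h\|-\frac{1+F}4\|h\|^2 .$$
The choice $h=0$ yields $F\le\frac18$. Taking $h$ of length $\frac16$ in the direction of $d$, we get
$$\|d\|\le\tfrac1{24}+\tfrac18+\tfrac3{64}<\tfrac7{32}.$$
Thus any two $\eta$-minimizers $(d,Q)$ and $(d',Q')$ satisfy
$$|\langle u,d'-d\rangle|\le\tfrac7{16}\|u\|\le\tfrac12\|Q'u\|,$$
which is (4.7). □

## 5 Accelerated scheme

We first describe the scheme in normalized form, with starting point $0$. Its only parameter is an integer $m\ge1$. The operator $B$ is passed from each call of (3.3) to the next.

> **Accelerated cubic Newton method with dilations** (5.1)
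>
> **Initialization:** Set $x=0$, $\alpha=1$, $B=I$, $\psi=\psi_0$. Call the oracle at $0$.
>
> **Iteration:**
>
> **1.** Find an $\eta$-minimizer $(v,S)$ of $\psi$. If $\psi(v,S)>7m$, return $x$.
>
> **2.** Set $y=(1-\alpha)x+\alpha v$, $\ T=\mathrm{Step}(y,2\alpha)$, $\ g=\nabla f(T)$.
>
> **3.** If $(1-\alpha)(f(x)-f(T))>\alpha^3$, the iteration is a *descent*: double $\alpha$. Otherwise it is a *cut*: update $\psi$ by (4.6) with
> $$u=\frac{g}{\|g\|_B^*+90\alpha^2},$$
> and then halve $\alpha$.
>
> **4.** If $f(T)<f(x)$, set $x=T$.
>
> **Failure:** The run stops and *fails* as soon as the total number of dilations exceeds $8m$, or a search reaches the index $j=16m$.

A descent is impossible at $\alpha=1$, so $\alpha$ always belongs to $\{1,\frac12,\frac14,\dots\}$.

For $\lambda,\sigma>0$, let $\mathcal A(m,\lambda,\sigma)$ denote scheme (5.1) applied to the function
$$x\mapsto\frac{f(x_0+\sigma x)}{\lambda\sigma^3},\tag{5.2}$$
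with the output mapped back to the original variables. Put $\kappa=10^{10}$.

**Theorem 1** *The method $\mathcal A(m,\lambda,\sigma)$ makes at most $5000m$ oracle calls. It does not fail if $D_M(\lambda)\le m$ for some admissible $M$. Whenever it does not fail, its output $\bar x$ is one of the query points, $\|\bar x-x_0\|_{[m]}\le10\sigma$, and*
$$f(\bar x)\le f(z)+\frac{\kappa\lambda\sigma^3}{m^2}\qquad\text{for all }z\text{ with }\|z-x_0\|_{[m]}\le\sigma.\tag{5.3}$$

**Proof:**
The operator $M/\lambda$ is admissible for (5.2), and $D_{M/\lambda}(1)=D_M(\lambda)$. So we may assume that $x_0=0$ and $\lambda=\sigma=1$.

*Number of calls.* Whenever Step 2 is reached, we have $\psi^*\le7m$. By Lemma 6, at most $7m/\eta=1008m$ cuts precede this moment. Since $\alpha\le1$, the descents never outnumber the cuts. Hence Step 2 is executed at most $2016m+1$ times, and each execution costs two calls apart from rejected trials. By Lemma 3 and the failure rule, the completed rejected trials cost at most $16m$ calls. An interrupted one costs at most $16m+1$. The total is below $5000m$.

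*Failure.* If $D_M(1)\le m$, Lemma 2 allows at most $8m$ dilations. By Lemma 3, every search then stops at an index $j<16m$.

*Size of the output.* By (4.4), each center used in Step 2 has $\|v\|_{[m]}\le8$. Also, $\|T-y\|_{[m]}\le\|T-y\|\le2\alpha$. So $\|x\|_{[m]}\le10$ implies
$$\|T\|_{[m]}\le10(1-\alpha)+8\alpha+2\alpha=10 .$$

*Accuracy.* Fix $z$ with $\|z\|_{[m]}\le1$, and suppose that $\delta=f(\bar x)-f(z)>0$. Let $\bar B$ and $\bar\psi$ be the final values of $B$ and $\psi$, and put $\bar S=\bar B^{-1/2}\preceq I$. We will bound $\bar\psi(z,\bar S)$ from above. Since $\det\bar B\le2^{8m}$, inequality (4.5) gives
$$\psi_0(z,\bar S)\le2m+4m\ln2\le5m.\tag{5.4}$$

Consider a cut made at level $\alpha$. Put $G=\|g\|_B^*$, and let $\delta_+\ge\delta$ be the value of $f(x)-f(z)$ at the end of this iteration. By (3.4), convexity, and the test in Step 3,
$$\begin{aligned}\alpha\langle g,v-z\rangle&=\langle g,y-T\rangle+(1-\alpha)\langle g,T-x\rangle+\alpha\langle g,T-z\rangle\\&\ge2\alpha G-88\alpha^3+(1-\alpha)(f(T)-f(x))+\alpha(f(T)-f(z))\\&\ge2\alpha G-89\alpha^3+\alpha\delta_+ .\end{aligned}$$
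Since $\bar B\succeq B$, we have $\|\bar Sg\|\le G$. Therefore
$$\langle u,z-v\rangle+1+\|\bar Su\|\ \le\ \frac{180\alpha^2-\delta_+}{G+90\alpha^2}.$$
Call the cut *bad* if $\delta_+<180\alpha^2$. By (4.2), a bad cut contributes at most $2$ to $\bar\psi(z,\bar S)$, and any other cut contributes nothing.

Let us count the bad cuts at a fixed level $\alpha$. Between two of them the method makes a descent at level $\alpha/2$, which decreases $f(x)$ by more than $\alpha^3/8$. After the first of them, $f(x)$ can decrease by less than $180\alpha^2$ in total. So there are at most $1+1440/\alpha\le1441/\alpha$ bad cuts at this level. They occur only if $1/\alpha<\sqrt{180/\delta}$. Summing over the dyadic levels, we find at most
$$2882\sqrt{180/\delta}\ \le\ 4\cdot10^4/\sqrt\delta$$
bad cuts in all. Together with (5.4) and the stopping rule, this gives
$$6m\ \le\ 7m-\eta\ \le\ \bar\psi^*\ \le\ \bar\psi(z,\bar S)\ \le\ 5m+8\cdot10^4/\sqrt\delta .$$
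Hence $\delta\le\kappa/m^2$. □

Suppose now that $\epsilon>0$ and $R\ge\|x_0-x^*\|$, $R>0$, are given. Consider the following process.

> For $m=1,2,4,\dots$, run $\mathcal A\big(m,\ \epsilon m^{7/2}/(\kappa R^3),\ R/\sqrt m\big)$. Return the output of the first run that does not fail. (5.5)

**Theorem 2** *Process (5.5) returns a point $\bar x$ with $f(\bar x)-f(x^*)\le\epsilon$. For every admissible $M$ and every $\lambda>0$, the number of its oracle calls is at most*
$$C\Big[1+D_M(\lambda)+\Big(\frac{\lambda R^3}{\epsilon}\Big)^{2/7}\Big].\tag{5.6}$$

**Proof:**
By Lemma 1(a), $\|x^*-x_0\|_{[m]}\le R/\sqrt m$. So (5.3) with $z=x^*$ gives the accuracy $\epsilon$.

Let $m_*=\max\{1,D_M(\lambda),(\kappa\lambda R^3/\epsilon)^{2/7}\}$. For $m\ge m_*$, the second parameter of the run is at least $\lambda$. Since $D_M$ is nonincreasing, this run does not fail. Thus the last $m$ is at most $2m_*$, and all runs together make at most $20000m_*$ calls. □

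In Example 2, the choice $\lambda=2\ell$ gives
$$O\Big(1+r\ln\frac{L_3}{\ell}+\Big(\frac{\ell R^3}{\epsilon}\Big)^{2/7}\Big)$$
calls. The constant $L_3$ appears only under the logarithm, although the method knows none of $V$, $r$, $\ell$.

Next, suppose that $\mu_i\le\mu\,i^{-\beta}$ for some $\mu,\beta>0$. Then $D_M(\mu m^{-\beta})\le\beta\ln(m^m/m!)\le\beta m$. Taking $\lambda=\mu m^{-\beta}$ with $m=\lceil(\mu R^3/\epsilon)^{2/(7+2\beta)}\rceil$, we obtain
$$O\Big((1+\beta)\Big\lceil\Big(\frac{\mu R^3}{\epsilon}\Big)^{2/(7+2\beta)}\Big\rceil\Big)\tag{5.7}$$
calls, where (1.2) gives the exponent $2/7$.

## 6 Unknown distance to the solution

The method of [16] needs neither $R$ nor $\epsilon$. Let us construct a process with the same property. Its input is $x_0$ and a positive number $L\ge L_3$.

We start with the usual cubic step
$$x_1=\arg\min_x\Big[\langle\nabla f(x_0),x-x_0\rangle+\tfrac12\langle\nabla^2f(x_0)(x-x_0),x-x_0\rangle+\tfrac L3\|x-x_0\|^3\Big].$$
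Put $g_1=\nabla f(x_1)$. If $g_1=0$, the problem is solved, so assume $g_1\ne0$. Lemma 6 of [16], applied with Lipschitz constant $L$ and regularization parameter $2L$, states that
$$\langle g_1,x_0-x_1\rangle\ge\sqrt{\tfrac2{3L}}\,\|g_1\|^{3/2}.$$
Adding $\langle g_1,x_1-x^*\rangle\ge f(x_1)-f(x^*)$, we get
$$\|g_1\|\,\|x_0-x^*\|\ \ge\ \sqrt{\tfrac2{3L}}\,\|g_1\|^{3/2}+f(x_1)-f(x^*).\tag{6.1}$$

To decide whether the current radius is too small, we compare two runs with different radii, in the spirit of Lepski's rule [11].

> **Process with adaptive parameters** (6.2)
>
> **Initialization:** Compute $x_1$. Set $\lambda_0=L$ and $\sigma_0=\sqrt{\|g_1\|/L}$.
>
> **Stage $i\ge0$:** With $m=2^i$, run $x'=\mathcal A(m,\lambda_i,\sigma_i)$ and $x''=\mathcal A(m,\lambda_i,11\sigma_i)$. Apply the first rule that fits.
>
> **a.** If one of the runs fails, set $\lambda_{i+1}=32\lambda_i$ and $\sigma_{i+1}=\sigma_i/2$.
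>
> **b.** If $f(x'')<f(x')-\kappa\lambda_i\sigma_i^3/m^2$, set $\lambda_{i+1}=\lambda_i/2$ and $\sigma_{i+1}=4\sigma_i$.
>
> **c.** Otherwise set $\lambda_{i+1}=\lambda_i/2$ and $\sigma_{i+1}=\sigma_i/2$.

Let $\hat x_k$ be the best of the first $k$ query points of this process.

**Theorem 3** *For every $k\ge2$, every minimizer $x^*$, and every admissible $M$,*
$$f(\hat x_k)-f(x^*)\ \le\ C\Big(\bar\mu_k+\frac Lk\Big)\frac{\|x_0-x^*\|_{[k]}^3}{k^2}.\tag{6.3}$$
*In particular, (1.4) holds when $L=L_3$. Moreover, let $1\le p\le2$ and $1\le q\le\infty$. If $L\le\|M\|_q$, which is always true for $L=L_3$, then*
$$f(\hat x_k)-f(x^*)\ \le\ \frac{C\,\|M\|_q\,\|x_0-x^*\|_p^3}{k^{2+3/p+1/q}} .\tag{6.4}$$

**Proof:**
Put
$$r_i=\|x_0-x^*\|_{[2^i]},\qquad l_i=\bar\mu_{2^i}+\frac L{2^i},\qquad E_i=\frac{\lambda_i\sigma_i^2r_i}{4^i}.$$
By (6.1), $r_i>0$. By Lemma 1(b), $r_{i+1}\ge r_i/2$ and $l_{i+1}\ge l_i/2$. Let $\delta_i$ be the error of the best point queried before stage $i$. We prove by induction that
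$$\lambda_i\le64\,l_i,\qquad\sigma_i\le8r_i,\qquad\delta_i\le10^6\kappa E_i.\tag{6.5}$$

For $i=0$ we have $\lambda_0\le l_0$. Inequality (6.1) gives $\sigma_0\le\sqrt{3/2}\,r_0$ and $\delta_0\le\|g_1\|r_0=E_0$.

For the induction step, note that halving $\lambda_i$ or $\sigma_i$ preserves the corresponding inequality, and that $\delta_{i+1}\le\delta_i$.

*Rule a.* By Theorem 1 and Lemma 1(c), a failure implies $\lambda_i<\bar\mu_m\le l_i$. Thus $\lambda_{i+1}\le64l_{i+1}$. Also,
$$E_{i+1}\ge32\cdot\tfrac14\cdot\tfrac12\cdot\tfrac14\,E_i=E_i.$$

*Rule b.* Since $f(x^*)\le f(x'')$, the inequality in (5.3) is violated for $\bar x=x'$ and $z=x^*$. Therefore $r_i>\sigma_i$, and $\sigma_{i+1}\le8r_{i+1}$. Also,
$$E_{i+1}\ge\tfrac12\cdot16\cdot\tfrac12\cdot\tfrac14\,E_i=E_i.$$

*Rule c.* Put $\tau=\sigma_i/(8r_i)\le1$ and $z=(1-\tau)x'+\tau x^*$. By Theorem 1,
$$\|z-x_0\|_{[m]}\le10\sigma_i+\tau r_i\le11\sigma_i.$$
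We use convexity, the negation of the test in rule b, and (5.3) for $x''$:
$$\tau\big(f(x')-f(x^*)\big)\le f(x')-f(z)\le(1+11^3)\frac{\kappa\lambda_i\sigma_i^3}{m^2}.$$
Hence $\delta_{i+1}\le8\cdot1332\,\kappa E_i$. Since $E_i\le64E_{i+1}$, this completes the induction.

From (6.5) we get $\delta_i\le Cl_ir_i^3/4^i$. Now let $i$ be the number of stages completed within $k$ calls. The initialization costs two calls, and stage $j$ costs at most $10^4\cdot2^j$. So $k\le2\cdot10^4\cdot2^i$, and (6.3) follows from Lemma 1(b).

The remaining assertions follow from Lemma 1(a) and the inequalities $L_3\le\mu_1\le k\bar\mu_k$. □

In Example 1 we can take $L=1$. Then (6.3) gives
$$f(\hat x_k)-f(x^*)\ \le\ C\min\Big\{\frac{\|x_0-x^*\|^3}{k^{9/2}},\ \frac{\|x_0-x^*\|_1^3}{k^6}\Big\}$$
for all $n$, $N$ and $f_0$. The method sees only the oracle of $f$.

## 7 Lower complexity bound

Let us show that the exponents in (5.7) and (6.4) cannot be improved. For this we need a hard function that depends on only $O(k)$ directions. We combine local smoothing of a maximum [1, 8] with random offsets that make near ties rare, as in [18].

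**Theorem 4** *Let $n\ge8k$, $R>0$, and let $M\succeq0$ have $\mu_{8k}>0$. Take $p=2$, or any $p\in[1,2]$ if $M$ is diagonal. Consider a possibly randomized method that knows $M$ and $R$, makes at most $k$ oracle calls, and outputs a point $\hat x$. Then there is a convex function $f$, for which $M$ is admissible, with a minimizer satisfying $\|x_0-x^*\|_p\le R$, such that*
$$f(\hat x)-f(x^*)\ \ge\ \frac{c\,\mu_{8k}R^3}{k^{2+3/p}}$$
*with probability at least $\frac12$.*

**Proof:**
Assume $x_0=0$ and use coordinates in an orthonormal eigenbasis of $M$. In the diagonal case this is just a permutation of the coordinates. Put
$$N=8k,\qquad\delta=RN^{-1/p},\qquad\gamma=\frac{\delta}{32k}.$$
Let $P:\mathbb R^n\to\mathbb R^N$ select the coordinates of the $N$ largest eigenvalues.

Let $\chi$ be the product of $N$ copies of the density $\gamma^{-1}\cos^2\frac{\pi t}{2\gamma}$, $|t|\le\gamma$. This one-dimensional density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2/\gamma^2$. By the Cauchy–Schwarz inequality, the directional derivative of $\chi$ satisfies $\int|\partial_h\chi|\le\pi\|h\|/\gamma$.

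Define $F=\|\cdot\|_\infty*\chi*\chi$ on $\mathbb R^N$. This function is convex and even, and $\|y\|_\infty\le F(y)\le\|y\|_\infty+2\gamma$. Since $\|\cdot\|_\infty$ is 1-Lipschitz in the Euclidean norm, the function
$$\langle\nabla^2F(\cdot)h,h\rangle=\|\cdot\|_\infty*\partial_h\chi*\partial_h\chi$$
has Lipschitz constant at most $\pi^2\|h\|^2/\gamma^2$. For $z\in[-\delta,\delta]^N$, put
$$f_z(x)=\frac{\mu_N\gamma^2}{\pi^2}F(Px-z).$$
The operator $\mu_NP^TP\preceq M$ is admissible for $f_z$, and hence so is $M$. The point $x^*=P^Tz$ is a minimizer with $\|x^*\|_p\le R$.

Let $f_z^j$ be defined in the same way, with coordinate $j$ omitted from the maximum. It belongs to the same class and does not depend on $z_j$. Say that a point $x$ *exposes* $j$ if
$$|x_j-z_j|\ \ge\ \max_{i\le N,\ i\ne j}|x_i-z_i|-4\gamma .$$
If $x$ does not expose $j$, then $f_z=f_z^j$ in a neighborhood of $x$.

Fix the random seed of the method, and draw $z$ uniformly from the cube. The runs on $f_z$ and $f_z^j$ make the same queries up to and including the first one that exposes $j$. The run on $f_z^j$ is independent of $z_j$. Let $A$ be the event $\|P\hat x-z\|_\infty\le\delta/4$. On this event, every $j\le N$ falls into one of three cases.

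1. At the first query $x$ exposing $j$, this index is the unique maximizer of $|x_i-z_i|$. There are at most $k$ such indices.
2. The index $j$ is exposed, but case 1 does not hold. Then at some query $x$ of the run on $f_z^j$, the number $|x_j-z_j|$ lies in an interval of length $4\gamma$ that is independent of $z_j$. This has probability at most $4k\gamma/\delta=\frac18$.
3. The index $j$ is never exposed. Then the $j$th coordinate of the output of the run on $f_z^j$ is within $\delta/4$ of $z_j$. This has probability at most $\frac14$.

Taking expectations, we get $N\,\mathbb P(A)\le k+\frac N8+\frac N4=\frac N2$. After averaging over the seed, we can fix $z$ for which $\mathbb P(A)\le\frac12$. Outside $A$,
$$f_z(\hat x)-f_z(x^*)\ \ge\ \frac{\mu_N\gamma^2}{\pi^2}\Big(\frac\delta4-2\gamma\Big)\ \ge\ \frac{\mu_N\gamma^2\delta}{8\pi^2}\ \ge\ \frac{c\,\mu_NR^3}{k^{2+3/p}} .$$
□

Let $M$ be a multiple of a coordinate projection of rank $8k$. Then $\mu_{8k}=(8k)^{-1/q}\|M\|_q$. So (6.4) is sharp up to an absolute constant for all $p$ and $q$ in its range. The choice $\mu_i=\mu\,i^{-\beta}$ shows that in high dimension (5.7) is sharp up to a factor depending on $\beta$.

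## 8 Discussion

**1.** The bounds of [16] and (1.2) hold in any fixed Euclidean norm, but a better choice of norm does not give our results. Indeed, if $L_B$ is the Lipschitz constant of the Hessian in the norm $\|\cdot\|_B$, then
$$L_B\max_{\|x\|\le R}\|x\|_B^3\ \ge\ L_3R^3.$$
For the worst position of $x^*$, whatever is gained in the constant is lost in the distance. In scheme (5.1), the change of metric enters only through the term $\frac12\ln\det\bar B$ in (5.4).

**2.** The improvement concerns the number of oracle calls. An iteration of (5.1) is more expensive than one in [16]. Besides the cubic steps and one eigenvector per dilation, it requires minimizing an explicit convex function of $n(n+3)/2$ variables to the fixed accuracy $1/144$. The absolute constants are very large, and we make no claim about practical performance.

**3.** Theorem 4 proves optimality for Schatten classes and for power decay. We have not proved that the whole sum $D_M(\lambda)$ in (5.6) is necessary for every spectrum. We also do not know whether (5.6) can be attained, up to a constant factor, without knowledge of $R$ and $\epsilon$. Without this information, Theorem 3 gains at most one power of $k$ from the spectrum of $M$.
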